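# No Kernel Makes One Score Enough: Exact Lower Bounds for Sparse Reject Option Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine the limits of reject option classifiers that threshold a single kernel expansion, such as the sparse double ramp SVM of Shah and Manwani. We consider distributions in $\mathbb R^3$ whose two Bayes boundaries are planes. Two linear functions learn every such distribution. We show that for every continuous kernel and every sample size, the best expansion over the sample has worst case excess risk exactly $d(1-2d)/(2-2d)$, where $d$ is the cost of rejection. On the hard distributions it is essentially no better than a linear classifier that never rejects. Doing better even on the training set requires linearly many support vectors. On a single fixed distribution, convergence can be arbitrarily slow. When the planes have a margin, we also find the exact asymptotic tradeoff between norm and excess risk for the best kernel.

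## 1 Introduction

A reject option classifier pays $1$ for a wrong label and $d\in(0,1/2)$ for declining to give one. It must decide whether an example is safely positive and whether it is safely negative. These are different questions: the findings that confirm a disease need not be those that rule it out. Nevertheless, most support vector methods answer both with one score.

Let $\mathcal X_p$ be the closed unit ball of $\mathbb R^p$, let $\mathcal D$ be a distribution on $\mathcal X_p\times\{\pm1\}$, and let $\eta(x)=P(y=1\mid x)$. The classifier $(f,\rho)$ predicts $+1$ if $f(x)>\rho$, predicts $-1$ if $f(x)<-\rho$, and rejects otherwise. Its loss is
$$L_d=d\,\mathbb I\{yf(x)\le\rho\}+(1-d)\,\mathbb I\{yf(x)<-\rho\}.\tag{1}$$
We write $\mathcal R_d$ for its risk and $\hat{\mathcal R}_d$ for its empirical risk on an i.i.d. sample $S$ of size $N$. The least risk $\mathcal R_d^*$ is attained by predicting $+1$ when $\eta>1-d$, predicting $-1$ when $\eta<d$, and rejecting otherwise (Chow 1970). The excess risk is $\mathcal E=\mathcal R_d-\mathcal R_d^*$.

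Classifiers of this form were studied by Bartlett and Wegkamp (2008) and Grandvalet et al. (2008). Manwani et al. (2015) introduced the double ramp loss. With slope parameter $1$, it is
$$L_{dr}(t,\rho)=d\,\phi(t-\rho)+(1-d)\,\phi(t+\rho),\qquad \phi(t)=\min\{2,[1-t]_+\}.$$
The sparse double ramp SVM (SDR-SVM) of Shah and Manwani (2019) solves
$$\min_{\alpha\ge0,\ b,\ \rho\ge1}\ \lambda\sum_i\alpha_i+\frac1N\sum_iL_{dr}(y_if(x_i),\rho),\qquad f=b+\sum_i\alpha_iy_i\mathcal K(x_i,\cdot),\tag{2}$$
for a Mercer kernel $\mathcal K$. They observe sparse solutions in experiments. They also give the bound
$$\mathcal E=O\big(N^{-\beta/(4\beta+2)}\big),\tag{3}$$
assuming that the regularized approximation error of a *single* score is $O(\lambda^\beta)$. Since $L_{dr}$ has one ramp for each Bayes boundary, one may hope that a rich enough kernel gives sparsity and a rate whenever each boundary is simple on its own. We show that no kernel does.

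Cortes, DeSalvo and Mohri (2016) showed that thresholding a predictor from a restricted class can be suboptimal. Mao, Mohri and Zhong (2024) give a related example for linear scores. These examples leave open the use of a richer kernel. Ben-David, Eiron and Simon (2002) and Warmuth and Vishwanathan (2005) prove limitations of arbitrary embeddings without a reject option. Steinwart (2003) gives linear lower bounds on the number of support vectors, but for particular regularized minimizers.

The closest work is that of Daniely, Linial and Shalev-Shwartz (2014). They prove lower bounds, for every kernel, on agnostic learning of halfspaces with a convex surrogate. We borrow two of their ideas. Points with random labels can keep a function too small to separate two nearby points, and a general kernel can be reduced to a symmetric one. Our bounds apply directly to $L_d$, so they do not depend on the surrogate or the optimizer.

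### Our Contributions

- We find the exact worst case excess risk of kernel expansions when both Bayes boundaries are planes in $\mathbb R^3$. It is the same positive constant for every continuous kernel and every $N$, even with unrestricted coefficients.
- We show that beating this bound on the training set requires $\Omega(N)$ support vectors.
- We show that no rate of convergence holds, even with constants that depend on the distribution.
- For margin $\gamma$ and norm $\exp(\gamma^{-a})$, we compute the limiting excess risk of the best kernel. It follows that the rate (3) becomes at best logarithmic if its assumption is made for each ramp separately.

Section 2 describes the distributions. Section 3 gives the results, and Section 4 concludes. The longer proofs are in the appendices.

## 2 Proposed Construction

### Two-Plane Distributions

**Definition 1.** $\mathcal D$ is a *two-plane distribution* if there are affine functions $g_l(x)=\langle w_l,x\rangle+b_l$, $l=1,2$, such that almost surely
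$$g_1(x)\,(\eta(x)-1+d)>0,\qquad g_2(x)\,(\eta(x)-d)>0.$$
It has *margin* $\gamma$ if also $\|w_l\|\le1$, $|b_l|\le1$ and $|g_l(x)|\ge\gamma$ almost surely.

The Bayes rule is then $(\operatorname{sgn}g_1+\operatorname{sgn}g_2)/2$, where $0$ means rejection. By the VC inequality, empirical risk minimization over such pairs has excess risk $O(N^{-1/2})$ in $\mathbb R^3$, uniformly in $\mathcal D$. On a sample, each affine function needs at most three support vectors of the linear kernel.

Let $P_+,P_0,P_-$ be the masses of the regions
$$A_+=\{g_1,g_2>0\},\qquad A_0=\{g_1<0<g_2\},\qquad A_-=\{g_1,g_2<0\}.$$
For $0\le\theta<1$, define
$$\Delta(\theta)=\left(\frac2d+\frac{2}{(1-\theta)(1-2d)}\right)^{-1},\qquad\text{so that}\quad\Delta(0)=\frac{d(1-2d)}{2(1-d)}.$$
Since the three masses sum to one,
$$\min\{dP_+,\ dP_-,\ (1-\theta)(\tfrac12-d)P_0\}\le\Delta(\theta).\tag{4}$$
We call the masses *$\theta$-balanced* if all three terms equal $\Delta(\theta)$.

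**Proposition 1.** *For every two-plane distribution, some affine $f$ and some $\rho\ge0$ satisfy $\mathcal E(f,\rho)\le\Delta(0)$.*

*Proof.* If $2\rho\ge\sup|g_1|$, the classifier $(g_1+\rho,\rho)$ differs from the Bayes rule only by rejecting $A_-$. Its excess risk is at most $dP_-$. Likewise, $(g_2-\rho,\rho)$ gives at most $dP_+$ if $2\rho\ge\sup|g_2|$.

The classifiers $(g_1,0)$ and $(g_2,0)$ differ from the Bayes rule only on $A_0$. There they lose $\eta-d$ and $1-\eta-d$ respectively. So one of them has excess risk at most $(\frac12-d)P_0$. Now apply (4). ∎

### Clusters Along a Line

We use the lines $\ell(t)=(t,a+bt)$ in $\mathbb R^3$, where $a,b\in\mathbb R^2$ and $\|a\|,\|b\|,|t|<1/4$. A set of lines is open if its set of parameters $(a,b)$ is open. The line $\ell$ is the common zero set of
$$g_1(x)=x_2-a_1-b_1x_1,\qquad g_2(x)=x_3-a_2-b_2x_1.$$
A discrete distribution is *adapted to $\ell$* if its atoms lie in $A_+\cup A_0\cup A_-$, with $\eta=1,\frac12,0$ on these regions respectively. It is then a two-plane distribution.

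Our distribution has many clusters along $\ell$. Each contains a positive point and a negative point that are extremely close, and many *anchors* in $A_0$. Rejecting the anchors bounds $|f|$ on them, and this will prevent $f$ from separating the close pair.

The difficulty is that the pairs are almost collinear. Kernel functions centred at them may be almost linearly dependent, and large coefficients could amplify their small differences. Appendix A shows that, in a suitable generic position, such dependence comes only from finite rank parts of the kernel. The anchors control these parts as well.

## 3 Analysis

### Excess Risk of Kernel Expansions

Through Theorem 5, $\mathcal K$ is any continuous function on $\mathcal X_3\times\mathcal X_3$. It need not be symmetric or positive semi-definite.

**Proposition 2.** *Let $F_0$ be a finite dimensional space of continuous functions and let $O$ be a nonempty open set of lines. Let $m>N$ and $\epsilon\in(0,1)$. There is a finitely supported distribution, adapted to a line in $O$ and with $0$-balanced masses, whose atoms form $m$ clusters of mass $1/m$ and which has the following property. If $C$ is a set of at most $N$ atoms from distinct clusters, then*
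$$\mathcal E(f,\rho)\ge(1-\epsilon)(1-N/m)\,\Delta(0)$$
*for all $f\in F_0+\operatorname{span}\{\mathcal K(c,\cdot):c\in C\}$ and all $\rho\ge0$.*

Appendix A contains the proof. Let $\mathcal V_S$ be the span of the affine functions and $\mathcal K(x_1,\cdot),\dots,\mathcal K(x_N,\cdot)$. It contains every score that is feasible in (2).

**Theorem 3 (Exact worst case risk).** *For every $\mathcal K$, $N\ge1$ and $\epsilon\in(0,1)$, there is a two-plane distribution with $\mathcal R_d^*=d^2/(1-d)$ such that, with probability at least $1-\epsilon$,*
$$\mathcal R_d(f,\rho)\ge\frac{d}{2(1-d)}-\epsilon\qquad\text{for all }f\in\mathcal V_S,\ \rho\ge0.$$
*Consequently, with the supremum taken over two-plane distributions,*
$$\sup_{\mathcal D}\ \mathbb E_S\inf_{f\in\mathcal V_S,\ \rho\ge0}\mathcal E(f,\rho)=\frac{d(1-2d)}{2(1-d)}.$$

*Proof.* Apply Proposition 2 with $F_0$ the affine functions and $m\ge N^2/\epsilon$. With probability at least $1-\epsilon$, the sample points lie in distinct clusters. In that case
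$$\mathcal E\ge(1-\epsilon)^2\Delta(0)\ge\Delta(0)-\epsilon.$$
Balanced masses have $P_0=d/(1-d)$, so $\mathcal R_d^*=dP_0$ and $\mathcal R_d^*+\Delta(0)=P_0/2$. Proposition 1 gives the matching upper bound. ∎

The value $P_0/2$ is the risk of $\operatorname{sgn}g_1$, which never rejects. It is $1/(2d)$ times the Bayes risk. Thus the whole benefit of the reject option is lost, even if the coefficients are chosen with knowledge of $\mathcal D$.

### Number of Support Vectors

**Theorem 4.** *For the distribution of Theorem 3, the following holds with probability at least $1-2\epsilon$. For all $1\le s\le N$, all $\rho\ge0$ and all $f\in\mathcal V_S$ with at most $s$ kernel terms,*
$$\hat{\mathcal R}_d(f,\rho)\ge\frac d{2(1-d)}-\epsilon-c\sqrt{\frac{s\log(eN/s)+\log(1/\epsilon)}N},$$
*where $c$ is an absolute constant.*

*Proof.* We use the compression argument of Littlestone and Warmuth (1986). For $s>N/2$ the claim is trivial when $c$ is large.

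Otherwise, fix $s$ indices and condition on the corresponding examples. The functions $yf(x)-\rho$ built on these centres lie in a linear space of dimension at most $s+5$. So each indicator in (1) ranges over a class of VC dimension at most $s+5$. With probability $1-\delta$, the average loss on the other $N-s$ examples is uniformly within $O(\sqrt{(s+\log(1/\delta))/N})$ of the risk. Restoring the $s$ examples changes the average by at most $s/N$.

Take $\delta=\epsilon/(N\binom Ns)$, apply the union bound, and use Theorem 3. ∎

Hence any fixed improvement over never rejecting needs $\Omega(N)$ support vectors, even on the training set. The implied constant does not depend on the kernel.

### Arbitrarily Slow Convergence

The distribution in Theorem 3 depends on $N$, while the constant in (3) may depend on $\mathcal D$. Allowing such constants does not restore a rate.

**Theorem 5.** *For every $\mathcal K$ and every sequence $\epsilon_N\to0$, there are a two-plane distribution and sample sizes $N_1<N_2<\cdots$ such that, for $N=N_k$,*
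$$P\Big(\inf_{f\in\mathcal V_S,\ \rho\ge0}\mathcal E(f,\rho)\ge\epsilon_N\Big)\ge1-\frac2k.$$

The proof is in Appendix B.

### Excess Risk Under a Margin

The distributions above have very small margins. We now fix the margin, bound the norm, and let the dimension vary. Define
$$\mathcal M(\gamma,B)=\sup_p\ \inf_{\mathcal K}\ \sup_{\mathcal D}\ \inf_{\|h\|_{\mathcal K}\le B,\ b\in\mathbb R,\ \rho\ge1}\mathcal E(h+b,\rho).$$
Here $\mathcal K$ ranges over Mercer kernels on $\mathcal X_p$ with $\mathcal K(x,x)\le1$, and $\mathcal D$ over two-plane distributions with margin $\gamma$. The constraint $\rho\ge1$ is the one in (2).

**Theorem 6 (Exact tradeoff).** *For every $0<a<1/2$,*
$$\lim_{\gamma\to0}\mathcal M\big(\gamma,\exp(\gamma^{-a})\big)=\Delta(2a)=\frac{d(1-2d)(1-2a)}{2d+2(1-2d)(1-2a)}.$$
*The kernel $\exp(\langle x,x'\rangle-1)$, which is a Gaussian kernel on the unit sphere, attains the limit.*

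Appendices C and D prove the two inequalities. Letting $a\to0$ shows that, with norm polynomial in $1/\gamma$, no kernel improves asymptotically on Proposition 1.

### Generalization Error of SDR-SVM

The double ramp loss is the case $f_1=f-\rho$, $f_2=f+\rho$ of
$$L_2=\begin{cases}d\,\phi(f_1)+(1-d)\,\phi(f_2),&y=1,\\(1-d)\,\phi(-f_1)+d\,\phi(-f_2),&y=-1.\end{cases}$$
Its conditional mean is
$$2(1-\eta)+(\eta-1+d)\,\phi(f_1)+(\eta-d)\,\phi(f_2).\tag{5}$$
Let $\mathcal A_2(\lambda)$ be the infimum, over two unrelated affine functions $f_l=\langle v_l,\cdot\rangle+c_l$, of $\frac\lambda2(\|v_1\|^2+\|v_2\|^2)$ plus the excess $L_2$ risk. The condition $\mathcal A_2(\lambda)=O(\lambda^\beta)$ is the assumption behind (3), made for each ramp separately.

By (5), the excess $L_2$ risk bounds the excess risk of the rule $(\operatorname{sgn}f_1+\operatorname{sgn}f_2)/2$. Standard Rademacher bounds (Bartlett and Mendelson 2002) therefore give this rule a dimension-free polynomial rate. SDR-SVM has no such rate.

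**Corollary 1.** *Fix $\beta\in(0,1)$, $c>0$ and $\kappa>4\beta/(1-\beta)$, and let $N$ be large. Choose any Mercer kernel with $\mathcal K(x,x)\le1$ in each dimension. In some dimension there is a distribution with $\mathcal A_2(\lambda)\le2\lambda^\beta$ for all $\lambda>0$, on which every solution of (2) with $\lambda\ge N^{-c}$ has $\mathcal E\ge(\log N)^{-\kappa}$.*

*Proof.* Comparison with $(f,\rho)=(0,1)$ gives
$$\|f-b\|_{\mathcal K}\le\sum_i\alpha_i\le2d/\lambda\le N^c.$$
Choose $a<1/2$ with $2\beta/(a(1-\beta))<\kappa$. Put $\gamma=(c\log N)^{-1/a}$ and $\omega=\gamma^{2\beta/(1-\beta)}$. Give weight $\omega$ to the hard distribution of Appendix C and weight $1-\omega$ to one of its positive atoms. For large $N$,
$$\mathcal E\ge\omega\Delta(2a)/2\ge(\log N)^{-\kappa}.$$
The choices $f_l=g_l/\gamma$ and $f_l=1$ give
$$\mathcal A_2(\lambda)\le\min\{\lambda\gamma^{-2},2\omega\}\le(\lambda\gamma^{-2})^\beta(2\omega)^{1-\beta}\le2\lambda^\beta.\qquad∎$$

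## 4 Conclusions

We showed that the sparsity and the learning rate of SDR-SVM do not extend to all problems with two linear Bayes boundaries. A different continuous kernel, loss, regularizer or optimizer does not help as long as one expansion is thresholded twice. Two separate linear scores remove the obstruction.

Two questions remain open. We do not know whether Theorem 3 holds in $\mathbb R^2$. Also, the lower bound in Theorem 6 uses a very large dimension, obtained from Ramsey's theorem, and we do not know whether dimension polynomial in $1/\gamma$ suffices.

## A Proof of Proposition 2

The *rank* of $\mathcal K$ on $U\times V$ is the dimension of the span of the sections $\mathcal K(x,\cdot)|_V$, $x\in U$. Linear independence of finitely many sections is witnessed by a nonzero determinant. It therefore survives small changes of their centres.

A *box* is a product of two nonempty open sets. A box is *wild* if $\mathcal K$ has infinite rank on every box inside it. Every box contains a box that is wild or has finite rank, and both properties pass to smaller boxes.

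We first show that wildness can be seen along lines. The statement is in the spirit of results on separately polynomial functions (Palais 1978).

**Lemma 7.** *Let $U\times V$ be wild. Let $O$ be a nonempty open set of lines and $J$ a nonempty open interval with $\ell(J)\subset U$ for all $\ell\in O$. Then the rank of $\mathcal K$ on $\ell(J)\times V$ is unbounded as $\ell$ ranges over $O$.*

*Proof.* For $A\subset U$, let $[A]$ be the span of the sections on $V$ centred in $A$. Suppose that $\dim[\ell(J)]$ has a finite maximum $r$. Choose $\ell_0\in O$ and $t_1,\dots,t_r\in J$ such that the sections at the points $\ell_0(t_i)$ are independent. Shrink $O$ around $\ell_0$. By continuity and maximality, there is $\delta>0$ such that
$$[\ell(J)]=[\{\ell(t_1'),\dots,\ell(t_r')\}]\quad\text{whenever }\ell\in O\text{ and all }|t_i'-t_i|<\delta.\tag{6}$$

We pass from lines to strips. Fix $\ell\in O$. For small $\sigma>0$, the lines $m_i(t)=\ell(t)+\sigma(t-t_i)e_3$ belong to $O$. The parallel line $\ell+ve_3$ meets $m_i$ at $t=t_i+v/\sigma$. For small $|v|$, (6) gives
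$$[(\ell+ve_3)(J)]\subset\sum_i[m_i(J)].$$
So every $\ell\in O$ has a strip $\{\ell(t)+ve_3:t\in J,\ |v|<\delta_\ell\}$ whose sections span at most $r^2$ dimensions.

Now take these strips around the lines $n_i(t)=\ell_0(t)+\sigma(t-t_i)e_2$, which lie in $O$ for small $\sigma$. For small $|u|$ and $|v|$, the line $\ell_0+ue_2+ve_3$ meets the $i$th strip at $t=t_i+u/\sigma$. By (6), the sections on all these lines lie in one space of dimension at most $r^3$. The lines fill an open subset of $U$, which contradicts wildness. ∎

**Step 1: Choosing neighbourhoods.** Consider tuples $(\ell,t_1,\dots,t_m)$ with $\ell\in O$ and distinct $t_j$. Write $\xi_j=\ell(t_j)$. For $i\ne j$, the map from tuples to $(\xi_i,\xi_j)$ is continuous. It is also open, because the two points determine $(\ell,t_i,t_j)$ continuously. Preimages of open dense sets are thus open and dense.

The pairs that lie in a wild box or a finite rank box form an open dense set. We can therefore choose a tuple and disjoint open balls $U_j\ni\xi_j$ such that each $U_i\times U_j$, $i\ne j$, is wild or has finite rank.

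Let $F_j$ be the space of functions on $U_j$ spanned by $F_0$ and by all $\mathcal K(x,\cdot)$ with $x\in U_i$, where $i\neq j$ and $U_i\times U_j$ has finite rank. It is finite dimensional.

Among the nonempty open subsets of any given nonempty open subset of $U_j$, choose $U'$ to minimize $\dim F_j|_{U'}$. Restriction from $U'$ to any smaller nonempty open set is then injective. The union of all such $U'$ is open and dense in $U_j$. Move the tuple so that each $\xi_j$ lies in such a set, shrink the balls into these sets, and restrict the spaces $F_j$. We obtain:
$$\text{no nonzero element of }F_j\text{ vanishes on a nonempty open subset of }U_j.\tag{7}$$

**Step 2: Choosing points.** Put $q=N+\max_j\dim F_j$ and fix an integer $k\ge q/\epsilon$. A *configuration* consists of:

- a line $\ell\in O$;
- points $\xi_j=\ell(t_j)\in U_j$;
- for each $j$, distinct anchors $u_{j,1},\dots,u_{j,k}\in U_j\cap A_0$.

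Configurations form an open subset of a Euclidean space. It is nonempty because $\ell$ lies in the closure of its region $A_0$.

Select an index $j$ and $q$ of its anchors, denoted $u_1,\dots,u_q$. Select also a set $C'$ of at most $N$ of the points $\xi_i,u_{i,l}$, taken from distinct balls $U_i$, $i\ne j$, for which $U_i\times U_j$ is wild. We claim that the linear map
$$F_j\times\mathbb R^{C'}\to\mathbb R^q,\qquad(\varphi,\alpha)\mapsto\Big(\varphi(u_r)+\sum_{c\in C'}\alpha_c\mathcal K(c,u_r)\Big)_{r\le q}\tag{8}$$
is injective for an open dense set of configurations.

Openness follows from continuity. For density, take any open product of parameter sets inside the configuration space. Suppose $t_i$ ranges over an interval $J_i$ and $u_r$ over an open set $V_r$. Having rank at least $q$ is an open condition on the line. Repeated use of Lemma 7 therefore gives a permitted line $\ell$ such that $\mathcal K$ has rank at least $q$ on $\ell(J_i)\times V_r$ for all $r$ and all $i$ represented in $C'$.

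Fix this line. Each $c\in C'$ now ranges independently over a set $Z_c$, which is a segment or an open set. In both cases the rank on every $Z_c\times V_r$ is at least $q$.

We choose functions $\varphi_1,\varphi_2,\dots$ and points $u_r\in V_r$ in turn, keeping the matrix $(\varphi_s(u_{s'}))_{s,s'\le r}$ nonsingular. The first functions are a basis of $F_j$, and the rest are the sections $\mathcal K(c,\cdot)$, $c\in C'$. There are at most $q$ stages.

At stage $r$ we need $\varphi_r|_{V_r}$ to lie outside the span of the earlier functions on $V_r$. For a basis element, this follows from (7). For a section, we arrange it by the choice of $c\in Z_c$, since $r-1<q$. Subtract from $\varphi_r$ the combination of earlier functions that interpolates it at $u_1,\dots,u_{r-1}$. Choose $u_r\in V_r$ where the difference is nonzero. The enlarged matrix is nonsingular, and the claim follows.

There are finitely many selections. Fix a configuration for which all the maps (8) are injective.

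**Step 3: Adding close pairs.** Let $\xi_j^\pm=\xi_j\pm\tau(0,1,1)$. For small $\tau>0$, these points lie in $U_j\cap A_\pm$. Cluster $j$ consists of $\xi_j^+$, $\xi_j^-$ and the $k$ anchors in $U_j$.

Replace each $\xi_i\in C'$ in (8) by either of $\xi_i^\pm$. For small $\tau$, all the resulting maps have left inverses of norm at most some $L$ independent of $\tau$. Here $\mathbb R^q$ carries the maximum norm and each domain carries a fixed norm.

Let $C$, $f$ and $\rho$ be as in the proposition, and suppose that cluster $j$ contains no point of $C$. On $U_j$ we can write
$$f=\varphi+\sum_{c\in C'}\alpha_c\mathcal K(c,\cdot),$$
where $\varphi\in F_j$ and $C'$ consists of the centres in balls $U_i$ with $U_i\times U_j$ wild. If $q$ anchors of cluster $j$ are rejected, then $\|(\varphi,\alpha)\|\le L\rho$. Uniform continuity gives
$$|f(\xi_j^+)-f(\xi_j^-)|\le L\rho\,\omega(\tau),$$
where $\omega(\tau)\to0$ and $\omega$ does not depend on $f,\rho,C$ or $j$. Fix $\tau$ with $L\omega(\tau)\le2$. Then $f(\xi_j^+)>\rho$ and $f(\xi_j^-)<-\rho$ cannot both hold.

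**Step 4: Computing the risk.** Take $0$-balanced masses. Give $\xi_j^\pm$ mass $P_\pm/m$ and each anchor mass $P_0/(mk)$, with $\eta$ adapted to $\ell$. Consider a cluster that contains no point of $C$.

- If fewer than $q$ of its anchors are rejected, it contributes at least $(1-\epsilon)(\frac12-d)P_0/m$ to $\mathcal E$.
- Otherwise, one of $\xi_j^\pm$ is rejected or mislabelled, which contributes at least $dP_\pm/m$.

Both amounts are at least $(1-\epsilon)\Delta(0)/m$. There are at least $m-N$ such clusters, and the others contribute nonnegative amounts. ∎

**Remark.** Every choice above is generic, sufficiently small or sufficiently large. So one distribution works for any finite list of kernels. In particular, selecting a bandwidth from a finite grid by cross validation does not avoid Theorem 3.

## B Proof of Theorem 5

Let $w_1=1/2$ and $N_0=0$, and let $O_1$ be the set of all our lines. Given $w_k$, choose $N_k>N_{k-1}$ with $\epsilon_{N_k}\le w_k\Delta(0)/2$. Put $w_{k+1}=w_k/(2kN_k)$.

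Apply Proposition 2 with $O=O_k$, $N=N_k$, $m=4kN_k^2$ and $\epsilon=1/4$. Take $F_0$ to be spanned by the affine functions and the sections at all atoms of $\mathcal D_1,\dots,\mathcal D_{k-1}$. We obtain a distribution $\mathcal D_k$, adapted to a line $\ell_k$, for which the lower bound is at least $\Delta(0)/2$.

For a finite support, being adapted is an open condition on the line. Choose a ball $O_{k+1}\ni\ell_k$ whose closure lies in $O_k$ and consists of lines to which $\mathcal D_k$ is adapted. By compactness, some line lies in all these closures. Hence
$$\mathcal D=W^{-1}\sum_kw_k\mathcal D_k,\qquad W=\sum_kw_k\in[\tfrac12,1],$$
is a two-plane distribution. Its excess risk is the same weighted average of the excess risks of the components.

A sample of size $N_k$ contains a draw from a component after $\mathcal D_k$ with probability at most $4N_kw_{k+1}\le1/k$. Two of its draws from $\mathcal D_k$ share a cluster with probability at most $1/k$. If neither event occurs, every classifier based on $\mathcal V_S$ has excess risk at least $w_k\Delta(0)/2\ge\epsilon_{N_k}$. ∎

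## C Proof of Theorem 6: Lower Bound

We need two lemmas. The first finds points on which every function of bounded norm is, up to few exceptions, close to a polynomial in two variables. Write $\mathbb D=\{z\in\mathbb C^2:|z_1|,|z_2|\le1/2\}$.

**Lemma 8.** *For each $p$, let $\mathcal K_p$ be a positive semi-definite kernel on $\mathcal X_p$ with diagonal at most $1$. Let $z^1,\dots,z^m\in[-\frac14,\frac14]^2$, with repetitions allowed, and let $\gamma>0$. There are $p$, points $x^1,\dots,x^m\in\mathcal X_p$, and affine $g_1,g_2$ with $\|w_l\|,|b_l|\le1$, such that:*

1. *$|\sqrt2\,g_l(x^j)-z^j_l|\le\gamma$ for all $j,l$.*
2. *If $\|h\|_{\mathcal K_p}\le B$, there is a real polynomial $F$ with $|F|\le B$ on $\mathbb D$ and $\sum_j(h(x^j)-F(z^j))^2\le2B^2$.*

*Proof.* Put $\delta=1/(12m^2)$ and choose $k$ with $(3/4)^k\le\delta$. Let $n$ be large in terms of $m$ and $\gamma$. Split $\{1,\dots,2n\}$ into blocks $I_1,I_2$ of size $n$. Encode a word $\omega$ of length $2n$ over $R$ ordered letters as the unit vector
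$$x(\omega)=(2n)^{-1/2}\sum_ie_{i,\omega_i}\in\mathbb R^{2nR}.$$

*Part 1: A limiting kernel.* We use the product Ramsey theorem (Graham, Rothschild and Spencer 1990). Given $n$, $M$ and a number of colours, for large $R$ every colouring of $\binom{[R]}2^{2n}$ is constant on some $\prod_i\binom{H_i}2$ with all $|H_i|=M+1$.

Colour a tuple of pairs by the table of values $\mathcal K_{2nR}(x(\omega),x(\omega'))$, rounded to multiples of $1/M$. In this table each of $\omega_i,\omega_i'$ is the smaller or the larger member of the $i$th pair. Drop the largest element of each $H_i$, and rename the others $0,\dots,M-1$ in order.

On these words, the kernel is within $1/M$ of a function of the pattern $(\operatorname{sgn}(\omega_i-\omega_i'))_i\in\{-1,0,1\}^{2n}$. Along a subsequence $M\to\infty$, these functions converge. The limit is a positive semi-definite kernel $\bar{\mathcal K}$ on $\mathbb N^{2n}$ that depends only on the pattern and has diagonal at most $1$.

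*Part 2: Its form.* Fix a word and a coordinate $i$. Let $v_s$ be the feature vector of the word with its $i$th letter replaced by $s$. All the $v_s$ have the same norm, and all distinct pairs have the same inner product. So the averages of $v_s$ over $0\le s<L$ and over $L<s\le2L$ are within $2/\sqrt L$ of each other.

Take inner products with a second word whose $i$th letter is $L$ and whose other letters are fixed. Letting $L\to\infty$ shows that the signs $+1$ and $-1$ in coordinate $i$ give the same kernel value. Thus $\bar{\mathcal K}(\omega,\omega')=\psi(Y)$ depends only on $Y=\{i:\omega_i=\omega_i'\}$.

By Möbius inversion,
$$\psi(Y)=\sum_{T\subset Y}\pi_T,\qquad\pi_T=\sum_{Y\subset T}(-1)^{|T\setminus Y|}\psi(Y).$$
Evaluate the quadratic form of $\bar{\mathcal K}$ at the tensor product with factors $(e_0-e_1)/\sqrt2$ for $i\in T$ and $L^{-1}\sum_{s<L}e_s$ for $i\notin T$. As $L\to\infty$, the value tends to $\pi_T$. Hence $\pi_T\ge0$. Also $\sum_T\pi_T\le1$, by the bound on the diagonal.

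*Part 3: The points.* Call $i$ *heavy* if $\sum_{T\ni i,\,|T|\le k}\pi_T>\delta^2/k$. There are at most $k^2/\delta^2$ heavy coordinates. Call $T$ *light* if it contains none.

Form $Y_j$ by including each non-heavy $i\in I_l$ with probability $\frac12+z^j_l$, all independently. Let the word $\omega^j$ equal $0$ on $Y_j$ and $j$ elsewhere. For $j\ne j'$, the two words agree exactly on $Y_j\cap Y_{j'}$. Define
$$\chi_T(z)=\prod_{l=1,2}(\tfrac12+z_l)^{|T\cap I_l|},\qquad\Gamma_{jj'}=\sum_{T\text{ light}}\pi_T\chi_T(z^j)\chi_T(z^{j'}).$$
Then $\mathbb E\,\psi(Y_j\cap Y_{j'})=\Gamma_{jj'}$ for $j\ne j'$.

The terms of $\psi(Y_j\cap Y_{j'})$ with $|T|>k$ are nonnegative and have total mean at most $\delta$. Terms with disjoint sets are independent. So the sum of the remaining terms has variance at most
$$\sum_{T\text{ light},\,|T|\le k}\pi_T\sum_{i\in T}\ \sum_{T'\ni i,\,|T'|\le k}\pi_{T'}\le\delta^2.$$
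It follows that
$$\mathbb E\sum_{j\ne j'}|\psi(Y_j\cap Y_{j'})-\Gamma_{jj'}|\le3\delta m^2=\tfrac14.$$
With probability at least $1/2$, this sum is at most $1/2$. For large $n$, Hoeffding's inequality shows that, with probability greater than $1/2$, every fraction $|Y_j\cap I_l|/n$ is within $\gamma$ of $\frac12+z_l^j$. Fix an outcome with both properties.

Take $M>m$ far along the subsequence, and put $x^j=x(\omega^j)$ and
$$g_l(x)=n^{-1/2}\sum_{i\in I_l}x_{i,0}-\frac1{2\sqrt2}.$$
This gives statement 1.

Let $G$ be the actual kernel matrix of these points. The off-diagonal entries of $G-\Gamma$ have absolute sum at most $1$, and its diagonal entries are at most $1$. Therefore $G\preceq\Gamma+2I=AA^\top$, where
$$A=\big[\,(\sqrt{\pi_T}\,\chi_T(z^j))_{j,\ T\text{ light}}\ \big|\ \sqrt2\,I\,\big].$$
For every $c\in\mathbb R^m$, we have $|\sum_jc_jh(x^j)|\le B\sqrt{c^\top Gc}\le B\|A^\top c\|$. Hence $(h(x^j))_j=Av$ for some $v$ with $\|v\|\le B$.

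Take $F=\sum_Tv_T\sqrt{\pi_T}\chi_T$. Since $|\chi_T|\le1$ on $\mathbb D$, the Cauchy–Schwarz inequality gives $|F|\le B$ there. The residuals $h(x^j)-F(z^j)$ are $\sqrt2$ times the last $m$ coordinates of $v$, which gives statement 2. ∎

For the second lemma, put $B=\exp(\gamma^{-a})$, $r=\gamma\log(1/\gamma)$ and $z^\pm=\pm(4\gamma,4\gamma)$. Let $\nu$ be the law of $(-t,vt)$, where $\log t$ is uniform on $[\log r,\log\frac18]$ and $v$ is independent and uniform on $[\frac12,1]$.

**Lemma 9.** *Fix $\theta\in(2a,1)$ and let $\gamma$ be small. If a real polynomial $F$ satisfies $|F|\le3B$ on $\mathbb D$ and $\nu(|F|\le2)\ge\theta$, then $|F(z^+)-F(z^-)|\le1$.*

*Proof.* Fix $\theta'\in(2a,\theta)$. Define
$$G_v(\zeta)=\tfrac12F(-\zeta,v\zeta),\qquad E_v=\{t\in[r,\tfrac18]:|G_v(t)|\le1\}.$$
Let $V$ be the set of $v\in[\frac12,1]$ with $\int_{E_v}dt/t\ge\theta'\log\frac1{8r}$. By hypothesis, $|V|\ge(\theta-\theta')/2$.

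For $v\in V$ we use a form of Beurling's (1933) harmonic measure estimate, and include its proof. Let
$$\Lambda(\zeta)=\int_{E_v}\frac{dt}{t-\zeta},\qquad H=\operatorname{Re}e^{-\Lambda/2}.$$
Off $E_v$ we have $|\operatorname{Im}\Lambda|<\pi$, so $H$ is positive and harmonic. On $|\zeta|=\frac12$ we have $|\Lambda|\le\frac13$, so $H\ge\frac12$. The maximum principle on $\{|\zeta|<\frac12\}\setminus E_v$ gives
$$\log|G_v|\le2H\log(3B).$$
For $|\zeta|\le r/2$, we have $|\Lambda(\zeta)-\Lambda(0)|\le\int_r^\infty rt^{-2}dt=1$. Hence
$$\log|G_v(\zeta)|\le4(8r)^{\theta'/2}\log(3B).$$
This tends to $0$ because $\theta'/2>a$. Thus $|F(-\zeta,v\zeta)|\le4$ for $|\zeta|\le r/2$ and $v\in V$.

Let $F_n$ be the homogeneous part of $F$ of degree $n$. Cauchy's estimate gives $|F_n(-1,v)|\le4(2/r)^n$ for $v\in V$. The Remez inequality (Borwein and Erdélyi 1995) gives $\sup_{[-1,1]}|P|\le(8/|V|)^n\sup_V|P|$ for real polynomials $P$ of degree at most $n$. Apply it to $P(v)=F_n(-1,v)$ and evaluate at $v=-1$. We get
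$$|F(z^\pm)-F(0)|\le4\sum_{n\ge1}\Big(\frac{64\gamma}{r|V|}\Big)^n,$$
which tends to $0$ uniformly in $F$. ∎

**Proof of the lower bound.** Fix $\theta\in(2a,1)$, $\epsilon>0$, a small $\gamma$, and any kernels $\mathcal K_p$ with diagonal at most $1$.

A grid in $(\log t,v)$ divides the support of $\nu$ into $m$ cells of equal mass. Take the grid so fine that $8B^2/m\le\epsilon$ and every polynomial bounded by $3B$ on $\mathbb D$ varies by at most $1/2$ on each cell. This is possible by Cauchy's estimate.

Apply Lemma 8 to the following list: $m$ copies of $z^+$, $m$ copies of $z^-$, and one point from each cell. Give the three resulting groups $\eta=1,0,\frac12$ respectively, and spread $\theta$-balanced masses uniformly over them. Every coordinate in the list has absolute value at least $4\gamma$. By statement 1, we obtain a two-plane distribution with margin $\gamma$.

Consider $f=h+b$ with $\|h\|\le B$ and $\rho\ge1$. Dividing by $\rho$, we may assume $\rho=1$. If $|b|>B+1$, the classifier always predicts the same label, and $\mathcal E\ge P_\pm\ge\Delta(\theta)$.

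Otherwise, statement 2 gives a polynomial $F$, bounded by $3B$ on $\mathbb D$, such that $|f(x^j)-F(z^j)|\le\frac12$ with at most $8B^2\le\epsilon m$ exceptions. There are three cases.

1. If $F(z^+)\le\frac12$, then $\mathcal E\ge(1-\epsilon)dP_+$.
2. If $F(z^-)\ge-\frac12$, then $\mathcal E\ge(1-\epsilon)dP_-$.
3. Otherwise, Lemma 9 gives $\nu(|F|\le2)<\theta$. If a point of the third group is rejected and is not an exception, then $|F|\le2$ on its whole cell. So at most a fraction $\theta+\epsilon$ of that group is rejected, and $\mathcal E\ge(1-\theta-\epsilon)(\frac12-d)P_0$.

In each case $\mathcal E\ge\Delta(\theta)-\epsilon$. The kernels were arbitrary, so $\mathcal M(\gamma,B)\ge\Delta(\theta)-\epsilon$ for all small $\gamma$. Finally, let $\epsilon\to0$ and $\theta\downarrow2a$. ∎

## D Proof of Theorem 6: Upper Bound

We place a polynomial in the kernel space, following Shalev-Shwartz, Shamir and Sridharan (2011). As in Kanade and Thaler (2014), it needs only a one-sided bound on $A_+$ and $A_-$.

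Fix $0<\theta<2a$ and a two-plane distribution with margin $\gamma$. Put $t=g_2-g_1$. Then $|t|\le4$, and $t\ge2\gamma$ on $A_0$.

**Step 1: Choosing scales.** Join the ends of $[\log2\gamma,\log4]$ to form a circle. A random arc of relative length $\theta$ contains each point with probability $\theta$. So some arc corresponds to a set $E\subset[2\gamma,4]$ with $P(A_0\cap\{t\in E\})\ge\theta P_0$.

Write $E=E_1\cup E_2$ as two closed intervals with $E_1$ on the left, splitting $E$ if it is a single interval. Their endpoint ratios satisfy $\kappa_1\kappa_2=(2/\gamma)^\theta$.

**Step 2: A polynomial small on $E$.** Consider a positive interval with endpoint ratio $\kappa$. Its Chebyshev polynomial of degree $k$, normalized to equal $1$ at $0$, has all its roots in the interval and is bounded there by $2e^{-2k/\sqrt\kappa}$.

Choose such an $R_1$ with $|R_1|\le\gamma/8$ on $E_1$. It has degree $k_1=O(\sqrt{\kappa_1}\log\frac1\gamma)$. Its roots are at least $2\gamma$, so $|R_1|\le(2/\gamma)^{k_1}$ on $[0,4]$.

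Choose such an $R_2$ with $|R_2|\le(\gamma/8)(\gamma/2)^{k_1}$ on $E_2$. It satisfies $0\le R_2\le1$ on $E_1$. Thus $R=R_1R_2$ satisfies $|R|\le\gamma/8$ on $E$ and has degree
$$k=O\big(\gamma^{-\theta/2}\log^2\tfrac1\gamma\big).$$

Since $R(0)=1$, the function
$$Q(t)=\frac{1-R(t)^2}t+\frac{2R(t)^2}\gamma$$
is a polynomial. We have $R\ge1$ for $t\le0$ and $0\le R\le1$ on $[0,2\gamma]$. Considering $t<0$, $0\le t\le\gamma/2$ and $t>\gamma/2$ in turn gives
$$Q(t)\ge\frac1{\max\{t,\gamma/2\}}\quad\text{for all real }t.$$
Also, $tQ(t)\le1+\gamma/8$ on $E$.

**Step 3: The classifier.** Let $f=1+2g_1Q(t)$ and $\rho=1$.

- On $A_+$ we have $f>1$.
- On $A_-$ we have $|g_1|>\max\{t,\gamma/2\}$, so $f<-1$.
- On $A_0$ we have $f<1$ and $|g_1|\le t-\gamma$. If also $t\in E$, then $|g_1|Q(t)\le(1-\gamma/4)(1+\gamma/8)<1$, so the point is rejected.

Thus $f$ differs from the Bayes rule only on $A_0\cap\{t\notin E\}$, where it loses at most $\eta-d$. Symmetrically, $-1+2g_2Q(t)$ differs from it only on the same set and loses at most $1-\eta-d$. One of the two has excess risk at most $(1-\theta)(\frac12-d)P_0$.

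The scores $g_1+1$ and $g_2-1$, with $\rho=1$, give at most $dP_-$ and $dP_+$. By (4), the best of these four classifiers has $\mathcal E\le\Delta(\theta)$.

**Step 4: The norm.** The coefficients of $R$ have absolute sum at most $(1+\frac1{2\gamma})^k$. So each of the four scores is a combination of products of at most $2k+1$ linear forms $\langle w_l,x\rangle$, with total coefficient weight $\gamma^{-O(k)}$.

For $\mathcal K=e^{-1}\sum_j\langle x,x'\rangle^j/j!$, a product of $j$ such forms has norm at most $\sqrt{e\,j!}$. Hence, uniformly in $p$ and $\mathcal D$, the logarithm of each norm is at most
$$O\big(\gamma^{-\theta/2}\log^3\tfrac1\gamma\big),$$
which is below $\gamma^{-a}$ for small $\gamma$. Letting $\theta\uparrow2a$ proves the upper bound. ∎
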